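# Model averaging over matched partitions and the exact minimax risk for estimating treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A model average estimator is usually called optimal if no other weighting of the same candidates does better. We ask whether it can be optimal among all estimators of the conditional average treatment effect. The effect lies in a Sobolev ellipsoid of order $\gamma$. The propensity score and the control regression have unequal orders of smoothness $\alpha,\beta\in(0,1)$, with $\beta<\gamma$. These are measured on dyadic partitions, the rougher function in supremum norm and the smoother in mean square. Responses are bounded and overlap is strict. The covariate density is unknown, is bounded above and below on the region of interest, and has only a logarithmic modulus of continuity.

For a fixed number $p$ of covariates, we determine the minimax integrated squared error up to a factor $1+o(1)$ on both sides of the threshold $\alpha+\beta=p\gamma/(2\gamma+p)$. Above the threshold, Pinsker's formula holds. Below it, where only rates were known, the constant is the value of a variational problem. One estimator attains both values without knowing any parameter of the class. It averages, with weights of either sign, over model sizes and over the partitions used for matching. Knowledge of the covariate density is worth exactly a factor $\sqrt2$ in sample size below the threshold, and nothing above it.

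**Keywords** Model average · Treatment effects · Matching · Pinsker constant · Adaptive estimation

## 1 Introduction

How the effect of a treatment varies with covariates is a central question in medicine, economics and public policy. The conditional average treatment effect (CATE) is harder to estimate than a regression function. No individual is seen under both treatments, and a comparison of similar individuals is biased by the differences that remain between them.

One line of work selects or combines candidate estimators of the CATE. Rolling and Yang (2014) partitioned the covariate space and used treatment–control pairs from the cells to select a model. Zhao et al. (2024) used such pairs to choose averaging weights, and showed that their weights are asymptotically as good as the infeasible best weights. Rolling et al. (2019) and Lan and Syrgkanis (2024) gave oracle inequalities for other combining methods. These results compare an estimator with the candidates or their combinations. They leave open whether an estimator of another kind would do better.

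A second line of work considers all estimators, but determines only rates. Gao and Han (2020) studied a smooth effect with a rough baseline. Kennedy et al. (2024) found the pointwise minimax rate when the propensity score, the control regression and the effect have smoothness $\alpha$, $\beta$ and $\gamma$. Liu and Neykov (2026) found the corresponding global rates. Write $s=\alpha+\beta$ and $s^*=p\gamma/(2\gamma+p)$. The squared error has the regression rate $n^{-2\gamma/(2\gamma+p)}$ when $s\ge s^*$, and the slower rate $n^{-2/\{1+p/(2\gamma)+p/(2s)\}}$ when $s<s^*$. The upper bounds in these two papers need further conditions on the design, and their tuning depends on the smoothness. Hou and Li (2026) showed that a rough design density can slow the pointwise rate.

In ordinary regression the two lines meet in the theorem of Pinsker (1980). It identifies the minimax risk including its constant, and the optimal estimator is an average of nested series fits. The weights can be learned from the data (Efromovich and Pinsker 1984). We know of no such theorem for treatment effects. For $s<s^*$ it cannot be obtained by reducing the problem to ordinary regression on pseudo-outcomes, since even the rate is different.

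In this paper, we prove such a theorem for $s\ne s^*$, over the classes of Sect. 2, in which $\alpha\neq\beta$ and both are below one. Above the threshold, it suffices to average models fitted to all matched pairs of one partition, of about the size used by Zhao et al. (2024). Below the threshold, our estimator also averages over partitions, and the lower bound shows that no other use of the data improves on it. This holds although pairs of observations from the same arm carry information about confounding. We show that a vanishing perturbation of the covariate density erases exactly that information. When the density is known, the information in close pairs doubles.

Several ingredients have precedents. Differences of close observations were used by Robins et al. (2008), Shen et al. (2020) and Gao and Han (2020). Mixtures with correlated propensity and regression perturbations come from Robins et al. (2009) and Kennedy et al. (2024). Aronow and Lopatto (2026) exploited a rough design density in lower bounds for variance estimation. Tapering a quadratic statistic goes back to Donoho and Nussbaum (1990), and periodic constants over dyadic classes appear in Donoho and Johnstone (1998).

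Section 2 sets out the model. Section 3 constructs the estimator and states the results, and Sect. 4 discusses their limits. All proofs are in the Appendix.

## 2 Model framework

We observe independent copies $(u_i,T_i,Y_i)$, $1\le i\le n$, of a covariate vector in $\mathbb R^p$, a treatment indicator in $\{0,1\}$ and a response. The dimension $p$ is fixed. Write

$$Y_i=f_c(u_i)+T_i\Delta(u_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid u_i,T_i)=0. \tag{1}$$

Under unconfounded assignment, $\Delta$ is the CATE. We estimate it on $\mathcal U=[0,1]^p$. Covariates may also fall outside $\mathcal U$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathcal U)$ with Lebesgue measure. On $\mathcal U$, let $q$ be the covariate density and $e$ the propensity score, and put $q_t=qe$ and $q_c=q(1-e)$.

The partition of level $j$ divides $\mathcal U$ into $2^{jp}$ cubic cells of side $2^{-j}$. Let $\Pi_j$ replace a function by its Lebesgue average on each cell, and let $D_j=\Pi_j-\Pi_{j-1}$. Let $\{\phi_\omega:\omega\in\mathbb N_0^p\}$ be the orthonormal cosine basis, with $\phi_\omega(u)\propto\prod_a\cos(\pi\omega_au_a)$, and let $\theta_\omega=\langle\Delta,\phi_\omega\rangle$. The Euclidean norm is $|\cdot|$.

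Fix $\alpha,\beta\in(0,1)$ with $\alpha\ne\beta$, and fix $\gamma>\beta$. Put $s_1=\min(\alpha,\beta)$ and $s_2=\max(\alpha,\beta)$. Let $(F_1,F_2)=(e,f_c)$ if $\alpha<\beta$, and $(F_1,F_2)=(f_c,e)$ otherwise. Fix $A,B,Q,\sigma>0$, $q_0\in(0,1)$, $e_0\in(0,1/2)$ and $M\ge\max(1,\sigma)$. The class $\mathcal P$ consists of the laws that satisfy, on $\mathcal U$ and for all $j\ge1$,

$$|Y|\le M,\qquad E(\varepsilon^2\mid u,T)\le\sigma^2, \tag{2}$$

$$q_0\le q\le M,\qquad e_0\le e\le1-e_0,\qquad \|q-\Pi_jq\|_\infty+\|e-\Pi_je\|_\infty\le M/j, \tag{3}$$

$$\|D_jF_1\|_\infty\le A2^{-js_1},\qquad \sum_{l\ge1}2^{2ls_2}\|D_lF_2\|^2\le B^2, \tag{4}$$

$$\sum_\omega|\omega|^{2\gamma}\theta_\omega^2\le Q. \tag{5}$$

Our object is the minimax risk

$$\mathcal R_n=\inf_{\check\Delta}\sup_{P\in\mathcal P}E_P\|\check\Delta-\Delta\|^2,$$

where the infimum is over all estimators. We write $\mathcal R_n^{q}$ for the same quantity when the estimator may also use the true $q$.

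***Remark 1*** Condition (4) describes Hölder and Sobolev bodies in the Haar system. With suitable radii they contain the usual Hölder and Sobolev balls, and they also contain functions with jumps across cells. An exact constant always depends on the norms chosen, and ours refers to these norms. Condition (2) allows heteroskedasticity.

## 3 Weight choice and asymptotic optimality

### 3.1 Partition and match

Let $R=\lceil\log n\rceil$ and $j_0=\lceil\sqrt{\log n}\rceil$, and let $j_1$ be the least integer with $2^{j_1p}\ge n^2$. Set aside $R^3+1$ batches of $\lfloor n/R^4\rfloor$ observations each. The other $n\{1-o(1)\}$ observations form the training sample. From the first batch, compute histograms $\hat q_t,\hat q_c$ of level $j_0$, and put $\hat W=1/(\hat q_t\hat q_c)$, with $1/0=0$.

A *pair of level $j$* is a treated and a control observation in the same cell of level $j$. Denote their covariates by $u$ and $u'$, and the treated minus the control response by $\tilde Y$. For a function $H$ of a pair and a sample of size $n'$, define

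$$U_j[H]=\frac{2^{jp}}{n'(n'-1)}\sum_{\text{all pairs of level }j}\hat W(u)H.$$

Write $\bar\psi=\{\psi(u)+\psi(u')\}/2$ and $V_k=\operatorname{span}\{\phi_\omega:|\omega|<k\}$. The candidate $\hat\Delta^{(k,j)}$ is the function $g\in V_k$ that solves, in the training sample,

$$U_j\big[\bar\psi\{\tilde Y-g(u)\}\big]=0\quad\text{for all }\psi\in V_k. \tag{6}$$

It is zero if there is no unique solution. The symmetric factor $\bar\psi$ makes the matching bias a product of the local variations of $e$ and $f_c$.

We let $j_0\le j\le j_1$, and let $k$ run through the powers of $1+1/R$ in $[1,(n/R)^{1/p}]$. This gives $K=O(R^3)$ candidates. For $w\in\mathbb R^K$, the model average estimator and its loss are

$$\hat\Delta(w)=\sum_{k,j}w_{kj}\hat\Delta^{(k,j)},\qquad L_n(w)=\|\hat\Delta(w)-\Delta\|^2.$$

### 3.2 Weight choice criterion

Let $\psi_1,\psi_2,\dots$ be an orthonormal basis of the span of the candidates. Given estimates $z_a$ of $\langle\psi_a,\Delta\rangle$, the criterion

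$$C_n(w)=\|\hat\Delta(w)\|^2-2\sum_az_a\langle\psi_a,\hat\Delta(w)\rangle \tag{7}$$

estimates $L_n(w)$ up to a constant. Start from $g=0$ and perform $R$ rounds of the following steps, using $R^2$ fresh batches in each round.

1. For each $j\le j_1$ with $2^{jp}\ge n$, let $z_a^{(j)}$ be $\langle\psi_a,g\rangle$ plus the median over the batches of $U_j[\bar\psi_a\{\tilde Y-g(u)\}]$.
2. Put $\tau_j=R^72^{jp/2}/n$. Choose the least $j$ such that $|z^{(j)}-z^{(l)}|\le4\tau_l$ for all $j\le l\le j_1$.
3. Minimise (7) with $z=z^{(j)}$. Replace $g$ by the resulting average, truncated to $[-R,R]$.

Let $\hat w$ be the last weight vector and $\hat\Delta$ the last $g$. No parameter of $\mathcal P$ has been used. Limits below are taken as $n\to\infty$, and constants and remainders are uniform over $\mathcal P$.

**Theorem 1** *Under (2)–(5), with probability $1-O(n^{-2})$,*

$$L_n(\hat w)\le\{1+o(1)\}\inf_{w\in\mathbb R^K}L_n(w)+CR^{14}\big(n^{-1}+n^{-4s/(2s+p)}\big). \tag{8}$$

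***Proof*** See Appendix A.2. □

***Remark 2*** Theorem 1 is optimality relative to the candidates, and serves here as a tool. Linear aggregation on a small held-out sample follows Nemirovski (2000), and Step 2 is the method of Lepski (1990).

### 3.3 Asymptotic optimality among all estimators

Let $\Omega_p$ be the volume of $\{x\in[0,\infty)^p:|x|\le1\}$, and put

$$v=e_0(1-e_0),\qquad S=\Big(\frac{AB}{v}\Big)^2,\qquad a_n=\frac{\sigma^2}{nq_0v},\qquad d_n=\frac{2(1-2^{-p})\sigma^2}{n^2q_0^2v}.$$

For $s>s^*$, define Pinsker's value

$$\rho_n=\Big\{\frac{Q(p+2\gamma)}{p}\Big\}^{p/(2\gamma+p)}\Big(\frac{\gamma\,\Omega_pa_n}{p+\gamma}\Big)^{2\gamma/(2\gamma+p)}. \tag{9}$$

For $s<s^*$, a different constant is needed. Given $\vartheta\in\mathbb R$, let $r_l=2^{l+\vartheta}$ for $l\in\mathbb Z$. For a finitely supported real sequence $c=(c_l)$, put

$$t(c)=\sum_lc_l,\qquad I(c)=\sum_lr_l^{-p}c_l^2,\qquad \mathcal N(c)=\sum_lr_l^{2s}c_l^2.$$

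Writing $dx^p=px^{p-1}dx$, define

$$\kappa(\vartheta)=\sup\Big\{\int_0^\infty\frac{t(c(x))^2}{1+I(c(x))}\,dx^p:\ \int_0^\infty x^{2\gamma}t(c(x))^2dx^p\le1,\ \int_0^\infty\mathcal N(c(x))\,dx^p\le1\Big\}. \tag{10}$$

The supremum is over step functions $c(\cdot)$ with finitely many steps and bounded support. The function $\kappa$ depends only on $(p,s,\gamma)$. It is positive, finite, continuous and of period one. For $s<s^*$, define

$$\delta_n^2=\big\{\Omega_pd_nQ^{p/(2\gamma)}S^{p/(2s)}\big\}^{1/\{1+p/(2\gamma)+p/(2s)\}},\qquad h_n=(\delta_n^2/S)^{1/(2s)},\qquad \rho_n=\kappa(\log_2h_n)\,\delta_n^2. \tag{11}$$

**Theorem 2** *Let $\mathcal P$ be the class (2)–(5), with $\alpha,\beta\in(0,1)$, $\alpha\ne\beta$, $\gamma>\beta$ and $\alpha+\beta\ne s^*$. Then*

$$\frac{\mathcal R_n}{\rho_n}\to1\qquad\text{and}\qquad\frac{\sup_{P\in\mathcal P}E_P\|\hat\Delta-\Delta\|^2}{\rho_n}\to1.$$

***Proof*** See Appendices A.3–A.5. □

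***Remark 3*** The same estimator is exactly minimax for every class covered by Theorem 2. Adaptation therefore costs nothing, even below the threshold. For quadratic functionals in the corresponding regime, adaptation costs a logarithmic factor (Efromovich and Low 1996).

***Remark 4*** The proof shows what nearly optimal weights look like when $s<s^*$. At rescaled frequency $x$, let $\lambda$ be the total weight. Over a wide window of levels, the weight on partitions of rescaled resolution at least $r_l$ is $\lambda/(1+br_l^{p+2s})$, where $b>0$ depends on $x$. The total weight solves

$$(1-\lambda)(1-\chi\lambda)=\mu x^{2\gamma},$$

with a constant $\mu$ and some $\chi=\chi(x)\in(0,1)$. Pinsker's weights correspond to $\chi=1$.

Formula (11) makes sense for real $n$, which allows an exact statement of the value of knowing the design.

**Theorem 3** *Under the assumptions of Theorem 2, $\mathcal R_n^q/\rho_n\to1$ if $s>s^*$, and $\mathcal R_n^q/\rho_{\sqrt2\,n}\to1$ if $s<s^*$.*

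***Proof*** See Appendix A.6. □

***Remark 5*** The covariate distribution does not enter the definition of $\Delta$. Yet below the threshold, an investigator who knows only (3) needs about 41% more observations than one who knows $q$.

## 4 Discussion

Over the classes (2)–(5), matching followed by model averaging is optimal among all estimators on either side of the threshold. We have not found the constant at $s=s^*$, or for $\alpha=\beta$. Nuisance functions of higher smoothness would call for more than differences within cells. Theorem 3 uses the weak modulus in (3), and the amount of density smoothness that removes the factor $\sqrt2$ remains to be determined. Our weights may be negative, and we make no claim for weights restricted to the simplex. Finally, the batch sizes and thresholds were chosen to keep the proofs short. Performance in finite samples has not been studied.

## Appendix

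By (3) and Hoeffding's inequality, outside an event of probability $O(n^{-2})$ we have $\|\hat q_a/q_a-1\|_\infty\le C/j_0$ for $a=t,c$. In the upper bounds we condition on such a first batch. Since $|\hat\Delta|\le R$ and $|\Delta|\le2M$, events of probability $O(n^{-2})$ contribute $o(\rho_n)$ to the risk.

Write $u\sim_ju'$ if the two points share a cell of level $j$, and write $\int_jH=2^{jp}\iint_{u\sim_ju'}H\,du\,du'$. This is integration against a probability measure with uniform marginals. Define

$$b_l=\frac{D_le\cdot D_lf_c}{e(1-e)},\qquad b_{l\omega}=\langle b_l,\phi_\omega\rangle.$$

By (3) and (4),

$$\sum_l2^{2ls}\|b_l\|^2\le S. \tag{12}$$

The inequalities of Poincaré and Bernstein give, in both the $L_2$ and the supremum norm,

$$\|\psi-\Pi_j\psi\|\le Ck2^{-j}\|\psi\|\qquad(\psi\in V_k). \tag{13}$$

### A.1 Two lemmas on matched pairs

For independent observations $O,O'$ and a kernel $H_0$, put $H_+=H_0(O,O')+H_0(O',O)$. The variance formula of Hoeffding (1948) shows that the average of $H_0$ over ordered pairs from a sample of size $n'$ has variance at most

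$$\frac{E\{E(H_+\mid O)\}^2}{n'}+\frac{EH_+^2}{2n'(n'-1)}. \tag{14}$$

By the Cauchy–Schwarz inequality, it follows that

$$\operatorname{var}U_j[H]\le C\Big(\frac1{n'}+\frac{2^{jp}}{n'^2}\Big)\int_jE(H^2\mid u,u'). \tag{15}$$

**Lemma 1** *For $j\ge j_0$, $\psi\in V_k$ and $g\in L_2$,*

$$\Big|EU_j[\bar\psi\{\tilde Y-g(u)\}]-\Big\langle\psi,\Delta-g+\sum_{l>j}b_l\Big\rangle\Big|\le C(j_0^{-1}+k2^{-j})\|\psi\|\,(\|\Delta-g\|+2^{-js}).$$

***Proof*** The expectation equals

$$\int_j\hat W(u)q_t(u)q_c(u')\,\bar\psi\,\{(\Delta-g)(u)+f_c(u)-f_c(u')\}.$$

Here $\hat W(u)q_t(u)q_c(u')=1+O(1/j_0)$. Also $\int_j\bar\psi\,(\Delta-g)(u)=\langle\psi+\Pi_j\psi,\Delta-g\rangle/2$. With (13), this handles the term in $\Delta-g$.

Since $\hat W$ is constant on cells of level $j$, exchanging $u$ and $u'$ turns the other term into

$$\tfrac12\int_j\hat W(u)q(u)q(u')\,\bar\psi\,\{e(u)-e(u')\}\{f_c(u)-f_c(u')\}.$$

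By (4), the product of the two differences has root mean square $O(2^{-js})$ under $\int_j$. Put $\psi^*=\psi/\{e(1-e)\}$. By (3) and (13), both $\hat W(u)q(u)q(u')\bar\psi$ and $\psi^*$ lie within $C(j_0^{-1}+k2^{-j})\|\psi\|$ of $\Pi_j\psi^*$ in root mean square. Up to the permitted error, the display is therefore

$$\int\Pi_j\psi^*\,(e-\Pi_je)(f_c-\Pi_jf_c)=\sum_{l>j}\int\Pi_j\psi^*\,D_le\,D_lf_c,$$

by orthogonality of martingale differences within each cell. Replace $\Pi_j\psi^*$ by $\psi^*$ and use $\sum_{l>j}\|b_l\|\le C2^{-js}$. □

Put $N_j^{-1}=n^{-1}+2^{jp}n^{-2}$. In the training sample, let $\xi_{j\omega}=U_j[\bar\phi_\omega(\varepsilon-\varepsilon')]$, where $\varepsilon,\varepsilon'$ are the errors of the pair. These variables have mean zero.

**Lemma 2** *Suppose that $j_0\le j\le j_1$, $k2^{-j}\to0$ and $k^{-2\gamma}+2^{-2js}+k^p/N_j=O(\rho_n)$.*

*(a) There is an event $\mathcal E$ of probability $1-O(n^{-2})$ such that*

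$$E\,1_{\mathcal E}\Big\|\hat\Delta^{(k,j)}-\sum_{|\omega|<k}\Big(\theta_\omega+\sum_{l>j}b_{l\omega}+\xi_{j\omega}\Big)\phi_\omega\Big\|^2=o(\rho_n).$$

*(b) Attach bounded weights $w_j$ to a bounded number of such levels. Put $\lambda=\sum_jw_j$ and $\lambda_l=\sum_{j\ge l}w_j$. Then, uniformly in $|\omega|<k$,*

$$E\Big(\sum_jw_j\xi_{j\omega}\Big)^2\le\{\lambda^2+o(1)\}a_n+\{1+o(1)\}d_n\sum_{l\in\mathbb Z}2^{lp}\lambda_l^2.$$

***Proof*** (a) Let $\phi$ be the vector of basis functions of $V_k$, and let $\hat G=U_j[\bar\phi\,\phi(u)^\top]$. The first part of the proof of Lemma 1 shows that $E\hat G$ is within $o(1)$ of the identity in operator norm.

We use the following consequence of the matrix Bernstein inequality (Tropp 2012). Consider a sum of independent positive semidefinite matrices of dimension $O(n)$, each of norm at most $b$, whose mean has bounded norm. With probability $1-O(n^{-2})$, it is within $C(\sqrt{b\log n}+b\log n)$ of its mean.

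Apply this to $U_j[\Phi\Phi^\top]$, where $\Phi$ stacks $\phi(u)$ and $\phi(u')$. The matrix $\hat G$ is an average of two of its blocks. Condition first on all $T_i$. With probability $1-O(n^{-2})$, this changes the mean by a factor $1+o(1)$. The conditional mean given also the control covariates is a sum of independent terms, one for each control, of norm $O(k^p/n)$. With probability $1-O(n^{-2})$, no cell has more than $C(n2^{-jp}+\log n)$ controls. Given such controls, $U_j[\Phi\Phi^\top]$ is a sum of independent terms, one for each treated unit, of norm $O(k^p\log n/N_j)$. As $\rho_n\log^2n\to0$, two applications of the inequality show that $\hat G$ is within $o(1)$ of the identity on a suitable event $\mathcal E$.

Let $\Delta_k$ be the projection of $\Delta$ on $V_k$, so that $\|\Delta-\Delta_k\|^2\le Qk^{-2\gamma}$. By (6), the coefficient vector of $\hat\Delta^{(k,j)}-\Delta_k$ is $\hat G^{-1}y$, where $y=U_j[\bar\phi\{\tilde Y-\Delta_k(u)\}]$. By Lemma 1, $Ey$ is within $o(\rho_n^{1/2})$ of $(\sum_{l>j}b_{l\omega})_{|\omega|<k}$. Next,

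$$y_\omega-\xi_{j\omega}=U_j\big[\bar\phi_\omega\{(\Delta-\Delta_k)(u)+f_c(u)-f_c(u')\}\big]$$

has variance $o(1/N_j)$ by (15), since the basis is uniformly bounded. Finally, $E|y|^2=O(\rho_n)$, so $\hat G^{-1}$ may be replaced by the identity on $\mathcal E$.

(b) Put $\mathcal K(u,u')=\sum_jw_j2^{jp}1(u\sim_ju')$. In (14),

$$H_+=\mathcal K\hat W\bar\phi_\omega\,(T-T')(\varepsilon-\varepsilon'). \tag{16}$$

Since $k2^{-j}\to0$,

$$E(H_+\mid O)=\varepsilon\Big\{\frac T{q_t(u)}-\frac{1-T}{q_c(u)}\Big\}\{\lambda\phi_\omega(u)+o(1)\}.$$

As $1/q_t+1/q_c\le1/(q_0v)$, this gives the first term of the bound. For the second,

$$\tfrac12EH_+^2\le\{1+o(1)\}\frac{2\sigma^2}{q_0^2v}\iint\mathcal K(u,u')^2\phi_\omega(u)^2\,du\,du',$$

and, for each $u$,

$$\int\mathcal K^2du'=\sum_{j,j'}w_jw_{j'}2^{p\min(j,j')}=(1-2^{-p})\sum_{l\in\mathbb Z}2^{lp}\lambda_l^2.\qquad\square$$

### A.2 Proof of Theorem 1

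Condition on the training sample and the earlier rounds, and put $z^*_a=\langle\psi_a,\Delta\rangle$. By (15), each statistic in Step 1 has standard deviation at most $CR^52^{jp/2}/n$. By the inequalities of Chebyshev and Hoeffding, its median is within twice this distance of its mean, except with probability $e^{-R^2/8}$. There are $O(R^5)$ medians in all, so we may assume that this holds for all of them.

The span of the candidates has dimension $O(R^3)$, and $k2^{-j}\le R^{-1/p}$ for all model sizes and all levels in Step 1. Lemma 1, applied to every unit vector in the span, gives for large $n$

$$|z^{(j)}-z^*|\le\tau_j+\epsilon_n\|\Delta-g\|+C2^{-js},$$

where $\epsilon_n\to0$ is deterministic.

Let $j^*$ be the least level in Step 1 at which $\epsilon_n\|\Delta-g\|+C2^{-js}\le\tau_j$. It exists because $\tau_{j_1}\ge R^7$. Then $|z^{(l)}-z^*|\le2\tau_l$ for $l\ge j^*$. Step 2 therefore chooses a level no greater than $j^*$, and its vector is within $6\tau_{j^*}$ of $z^*$.

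Either $j^*$ is the lowest level in Step 1, or its defining inequality fails at $j^*-1$. In both cases,

$$\tau_{j^*}\le C\epsilon_n\|\Delta-g\|+C\epsilon_n',\qquad\epsilon_n'=R^7\big(n^{-1/2}+n^{-2s/(2s+p)}\big).$$

Put $L^*=\inf_wL_n(w)$. The minimiser of (7) gives the average $\sum_az_a\psi_a$, whose loss is $L^*+|z-z^*|^2$. Truncation does not increase the loss once $R\ge2M$. So the successive errors $|z-z^*|$ obey

$$\text{new error}\le C\epsilon_n\big(\text{old error}+\sqrt{L^*}\big)+C\epsilon_n',$$

starting from at most $2M$. Since $(C\epsilon_n)^R\le1/n$ for large $n$, the last error is at most $C\epsilon_n\sqrt{L^*}+C\epsilon_n'$. This proves (8). □

### A.3 The variational problem

Split the sum $t(c)$ at a high level and apply the Cauchy–Schwarz inequality to each part. This gives, for every $\nu>0$,

$$t(c)^2\le C_\nu I(c)+\nu\mathcal N(c). \tag{17}$$

Using (17) for $x\le1$ and the first constraint for $x>1$ shows that $\kappa<\infty$. Positivity and periodicity are clear. Dividing $c$ by $b\ge1$ divides both constraint integrals by $b^2$, and the objective by at most $b^2$. A change of $\epsilon$ in $\vartheta$ multiplies $I$ and $\mathcal N$ by $2^{O(\epsilon)}$. Hence $\kappa$ is continuous.

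**Lemma 3** *Fix $\vartheta$ and $\epsilon>0$. There are $\mu,\nu>0$, an integer $L$, points $0=x_0<\dots<x_{a_0}=\mu^{-1/(2\gamma)}$, and numbers $\lambda^a,\lambda^a_l$ for $a<a_0$ and $l\in\mathbb Z$, with the following properties. First, $\lambda_l^a=\lambda^a$ for $l<-L$ and $\lambda_l^a=0$ for $l>L$. Second, for all real $\theta$ and $(b_l)$ making the right side finite,*

$$\Big\{(\lambda^a-1)\theta+\sum_l(\lambda^a-\lambda_l^a)b_l\Big\}^2\le(1+\epsilon)\Big(\mu x_a^{2\gamma}\theta^2+\nu\sum_lr_l^{2s}b_l^2\Big). \tag{18}$$

*Third,*

$$\mu+\nu+\sum_{a<a_0}(x_{a+1}^p-x_a^p)\sum_lr_l^p(\lambda_l^a)^2\le\kappa(\vartheta)+4\epsilon. \tag{19}$$

***Proof*** Regard the value of (10) as a function of its two constraint bounds. It is finite, nondecreasing and continuous by the arguments above. It is concave, because alternating between two step functions on short intervals approximates any convex combination of their three integrals. Take a supergradient at $(1,1)$ and add $\epsilon$ to both components to obtain $\mu,\nu>0$. Every step function then satisfies

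$$\mu+\nu+\int\Big(\frac{t^2}{1+I}-\mu x^{2\gamma}t^2-\nu\mathcal N\Big)dx^p\le\kappa+2\epsilon.$$

Put $\Psi(y)=\sup_c\{t^2/(1+I)-yt^2-\nu\mathcal N\}$. This function is nonincreasing, is bounded by (17), and vanishes for $y\ge1$. Lower Riemann sums give

$$\mu+\nu+\int\Psi(\mu x^{2\gamma})\,dx^p\le\kappa+2\epsilon.$$

Choose the points $x_a$ so that the upper Riemann sum exceeds this integral by at most $\epsilon$.

Fix $a<a_0$ and put $y=\mu x_a^{2\gamma}<1$. Maximise $t^2/(1+I)-yt^2-\nu\mathcal N$ over sequences supported on $|l|\le L$. A maximiser $c$ exists, because the first term is bounded and $\mathcal N$ is coercive. For large $L$ the maximum is positive, as a small multiple of the unit vector at $l=-L$ shows. Hence $z=t/(1+I)\ne0$. The first-order conditions are

$$z-z^2r_l^{-p}c_l=yt+\nu r_l^{2s}c_l,\qquad|l|\le L.$$

Multiplying by $c_l$ and summing gives $z^2=yt^2+\nu\mathcal N$.

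Set $\lambda^a=1-yt/z$, and $\lambda^a_l=zr_l^{-p}c_l$ for $|l|\le L$. Then $|\lambda^a|\le2$ and $\lambda^a-\lambda_l^a=\nu r_l^{2s}c_l/z$ for $|l|\le L$. The Cauchy–Schwarz inequality gives (18) with the factor

$$\frac{yt^2+\nu\mathcal N}{z^2}+\frac4\nu\sum_{l>L}r_l^{-2s},$$

which is at most $1+\epsilon$ for large $L$. Moreover,

$$\sum_{|l|\le L}r_l^p(\lambda_l^a)^2=z^2I=zt-z^2\le\Psi(y).$$

The levels below $-L$ add at most $4\sum_{l<-L}r_l^p$, which tends to zero as $L$ grows. This proves (19). □

The formulae in Remark 4 follow by solving the first-order conditions for $c_l$, with $b=\nu/z^2$ and $\chi\lambda=I/(1+I)$.

### A.4 Proof of Theorem 2: upper bound

The last term of (8) is $o(\rho_n)$ in both regimes. It therefore suffices to find, for each $\epsilon>0$, deterministic weights whose expected loss on the events of Lemma 2 is at most $\{1+O(\epsilon)+o(1)\}\rho_n$.

*The case $s<s^*$.* Drop the index $n$ from $\delta_n$ and $h_n$, and put $m=(Q/\delta^2)^{1/(2\gamma)}$. Then

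$$\delta^2=Qm^{-2\gamma}=Sh^{2s}=\Omega_pm^pd_nh^{-p}. \tag{20}$$

Because $s<s^*<\gamma$, both $nh^p$ and $mh$ tend to zero at polynomial rates. By continuity and periodicity of $\kappa$, we may pass to a subsequence along which $\log_2h=\vartheta-J+o(1)$, with $\vartheta$ fixed and $J=J_n$ an integer. Thus $2^{J+l}h=\{1+o(1)\}r_l$.

Apply Lemma 3. For $a\ge1$, let $k_a$ be the least model size with $k_a\ge mx_a$. Put $k_0=0$ and $\hat\Delta^{(0,j)}=0$. Consider the average

$$\sum_{a<a_0}\sum_l(\lambda_l^a-\lambda_{l+1}^a)\big\{\hat\Delta^{(k_{a+1},J+l)}-\hat\Delta^{(k_a,J+l)}\big\}. \tag{21}$$

It uses a bounded number of candidates, and Lemma 2 applies to each. Up to a remainder with mean square $o(\rho_n)$, its error at a frequency with $k_a\le|\omega|<k_{a+1}$ is

$$(\lambda^a-1)\theta_\omega+\sum_l(\lambda^a-\lambda_l^a)b_{J+l,\omega}+\sum_l(\lambda_l^a-\lambda_{l+1}^a)\xi_{J+l,\omega}.$$

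For $|\omega|\ge k_{a_0}$ the error is $-\theta_\omega$, and there $\mu(|\omega|/m)^{2\gamma}\ge1$. By (18), (5), (12) and (20), the total squared bias is at most

$$\{1+\epsilon+o(1)\}(\mu Qm^{-2\gamma}+\nu Sh^{2s})=\{1+\epsilon+o(1)\}(\mu+\nu)\delta^2.$$

The $a$th shell contains $\{1+o(1)\}\Omega_pm^p(x_{a+1}^p-x_a^p)$ frequencies, and $a_n=o(d_nh^{-p})$. By Lemma 2(b) and (20), the total variance is at most $\delta^2$ times the double sum in (19), plus $o(\delta^2)$. Now apply (19).

*The case $s>s^*$.* Define $m$ by

$$m^{2\gamma+p}=\frac{Q(p+\gamma)(p+2\gamma)}{p\gamma\,\Omega_pa_n},\qquad\text{so that}\qquad\rho_n=\frac{\gamma\,\Omega_pa_nm^p}{p+\gamma}. \tag{22}$$

Use a single level with $2^{jp}\asymp n/\log n$. Then $2^{-2js}=o(\rho_n)$ and $d_n2^{jp}=o(a_n)$. Take a fine partition $(x_a)$ of $[0,1]$, and give the $a$th shell the weight $1-x_a^\gamma$, as in (21). Lemma 2 bounds the risk by $1+\epsilon+o(1)$ times

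$$Qm^{-2\gamma}+\Omega_pa_nm^p\int_0^1(1-x^\gamma)^2dx^p=\rho_n.\qquad\square$$

### A.5 Proof of Theorem 2: lower bound

**A Bayesian bound.** Let $\Delta^\circ=\sum_{|\omega|\le Cm}t_\omega\zeta_\omega\phi_\omega$, where the $\zeta_\omega$ are independent standard normal variables and $t_\omega^2=O(\rho_n/m^p)$. Attach to $\zeta$ a law for the data, which may also depend on independent hidden variables. Suppose that, with probability tending to one, this law is in $\mathcal P$ and has effect $\Delta^\circ$.

Draw a Poisson number of observations with mean $n+n^{2/3}$, and integrate out the hidden variables. If the Fisher information about $\zeta_\omega$ is at most $I_\omega$ for every $\zeta$, then

$$\mathcal R_n\ge\sum_\omega\frac{t_\omega^2}{1+I_\omega}-o(\rho_n). \tag{23}$$

Indeed, the van Trees inequality (Gill and Levit 1995) says that any estimator of $\zeta_\omega$ has Bayes squared error at least $1/(1+I_\omega)$. With probability tending to one, $\|\Delta^\circ\|^2\le C\rho_n$ and there are at least $n$ observations. Apply any estimator to $n$ of them, using zero if there are fewer, and project the result on the ball of squared radius $C\rho_n$. The projection does not increase the loss on the good events. The exceptional events contribute $o(\rho_n)$, because $E\|\Delta^\circ\|^4=O(\rho_n^2)$. This proves (23).

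Below, $Y$ takes the values $\pm\sigma$ with conditional mean $f_c+T\Delta=o(1)$, so (2) holds. The law outside $\mathcal U$ is fixed. Let $\mathcal T$ be a smooth function that is the identity on $[-R\rho_n^{1/2},R\rho_n^{1/2}]$ and satisfies $|\mathcal T|\le2R\rho_n^{1/2}$ and $|\mathcal T'|\le1$. With probability tending to one, $\mathcal T$ leaves a Gaussian series of the above form unchanged. This follows from a Gaussian tail bound on a grid and Bernstein's inequality for trigonometric polynomials. On that event, (13) and $\beta<\min(1,\gamma)$ give

$$\Big(\sum_j2^{2j\beta}\|D_j\Delta^\circ\|_\infty^2\Big)^{1/2}\le Cm^{\beta-\gamma}R=o(1/R). \tag{24}$$

**The case $s>s^*$.** Take $q=q_0$, $e=e_0$, $\Delta=\mathcal T(\Delta^\circ)$ and $f_c=-e_0\Delta$. With $m$ from (22), let

$$t_\omega^2=(1-\epsilon)a_n\{(m/|\omega|)^\gamma-1\}\quad\text{for }\epsilon m\le|\omega|\le m,$$

and let $t_\omega=0$ otherwise. Then $\sum|\omega|^{2\gamma}t_\omega^2\le\{1-\epsilon+o(1)\}Q$. Chebyshev's inequality gives (5), and (24) gives (4), with probability tending to one. The conditional mean of $Y$ is $(T-e_0)\Delta$, so we may take $I_\omega=\{1+o(1)\}t_\omega^2/a_n$. By (22) and (23),

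$$\mathcal R_n\ge(1-\epsilon)\,\Omega_pa_nm^p\int_\epsilon^1(1-x^\gamma)\,dx^p-o(\rho_n)\ge\{1-O(\epsilon)-o(1)\}\rho_n.$$

**The case $s<s^*$.** Use the notation and subsequence of A.4. Choose a step function in (10) whose objective exceeds $\kappa(\vartheta)-\epsilon$ and which satisfies both constraints strictly. Let $\mathcal J$ be the finite set of levels $J+l$ for which $c_l(\cdot)$ is not identically zero. Unmarked sums over $j$ below run over $\mathcal J$.

*Step 1: the prior.* Put $\varsigma^2=d_nh^{-p}$, so that $n^2h^p\varsigma^2\asymp1$, and define

$$g_j^\circ=\varsigma\sum_\omega c_{j-J}(|\omega|/m)\,\zeta_\omega\phi_\omega,\qquad g_j=\mathcal T(g_j^\circ),\qquad\Delta^\circ=\sum_jg_j^\circ,\qquad\Delta=\sum_jg_j.$$

A *sign field* $\chi_j$ of level $j$ is built independently in each cell of level $j-1$. It is $+1$ on a uniformly chosen half of the $2^p$ subcells and $-1$ on the others. It has mean zero, satisfies $D_j\chi_j=\chi_j$, and has covariance

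$$\Gamma_j(u,u')=\frac{2^p1(u\sim_ju')-1(u\sim_{j-1}u')}{2^p-1},\qquad\int\Gamma_j\Gamma_{j'}\,du'=\frac{1(j=j')}{(1-2^{-p})2^{jp}}. \tag{25}$$

Put $j_*=J-j_0$, and call the cells of level $j_*-1$ *blocks*. A block has volume $h^pn^{o(1)}$. The hidden variables, all independent, are the sign fields $\chi_{j_*}$, $\chi_j$ and $\chi_j'$ for $j\in\mathcal J$, and fair variables $\iota_j\in\{0,1\}$ drawn separately in each block. Put

$$\eta=R^{-2},\quad\Xi_j=\frac{2\iota_j-1}{\eta^2},\quad q_1=q_0+\frac1R,\quad e_1=e_0+\frac1R,\quad v_1=e_1(1-e_1),\quad A_1=A-\frac1R,$$

and define

$$\tilde q=1+\eta\sum_j\iota_j\chi_j',\qquad Z_1=A_1\Big(2^{-j_*s_1}\chi_{j_*}+\sum_j2^{-js_1}\chi_j\Big),\qquad Z_2=\frac{v_1}{A_1}\sum_jg_j\big(\Xi_j2^{j_*s_1}\chi_{j_*}-2^{js_1}\chi_j\big).$$

Let $(\tilde e,\tilde f)$ be $(Z_1,Z_2)$ if $\alpha<\beta$, and $(Z_2,Z_1)$ otherwise. The law is given by

$$q=q_1\tilde q,\qquad e=e_1+\tilde e,\qquad f_c=\tilde f-e_1\Delta.$$

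The terms in $\chi_j$ will hide $\Delta$ from single observations. The terms in $\Xi_j$, acting with $\tilde q$, will hide it to first order from pairs in the same arm. For all values of the variables,

$$\|Z_1\|_\infty\le h^{s_1}n^{o(1)},\qquad\|Z_2\|_\infty\le h^{s_2}n^{o(1)},\qquad\|\Delta\|_\infty\le h^sn^{o(1)}. \tag{26}$$

*Step 2: membership of $\mathcal P$.* By (20) and Chebyshev's inequality, the following hold with probability tending to one: $g_j=g_j^\circ$ for all $j$, condition (5), and $\sum_j2^{2js}\|g_j\|^2\le S'$ for a fixed $S'<S$. Work on this event.

The range conditions in (3) follow from (26) and $\eta=o(1/R)$. The density varies by $O(R^{-2})$ and is constant on cells of some level $O(R)$. By (13) and (26), $\|e-\Pi_le\|_\infty\le n^{-\epsilon_0}\min(1,n^C2^{-l})$ for some $\epsilon_0>0$. So (3) holds. The first condition in (4) follows from the definition of $Z_1$ and (24).

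For the second, write $\|F\|_*^2=\sum_{l\ge1}2^{2ls_2}\|D_lF\|^2$. Let $g\in V_{Cm}$, and let $\chi$ satisfy $D_j\chi=\chi$ and $|\chi|=1$. Split

$$g\chi=(\Pi_{j-1}g)\chi+(g-\Pi_{j-1}g)\chi.$$

The first part is in the range of $D_j$ and has $L_2$ norm at most $\|g\|$. The second has $L_2$ norm at most $Cm2^{-j}\|g\|$, and its image under $D_l$ is $\chi D_lg$ for $l>j$. By (13) and $s_2<1$, its $\|\cdot\|_*$ norm is at most $Cm2^{-j}2^{js_2}\|g\|$. Since $m2^{-j_*}\to0$, applying this to each term of $Z_2$ gives

$$\|Z_2\|_*\le\{1+o(1)\}\frac vA\Big(\sum_j2^{2js}\|g_j\|^2\Big)^{1/2}+C\eta^{-2}2^{j_*s}\delta.$$

The last term is $O(R^42^{-j_0s})=o(1)$, and $v\sqrt{S'}/A<B$. With (24), this proves (4).

*Step 3: the likelihood.* Given $\zeta$, the Poisson samples in different blocks are independent. The mass of a block is $q_1$ times its volume, whatever the hidden variables. Take as reference the law on $\mathcal U$ with density $q_1$, propensity $e_1$ and an independent fair $Y$.

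Put $T^*=(T-e_1)/v_1$ and $Y^*=Y/\sigma^2$. Let $(X,X')$ be $(T^*,Y^*)$ if $\alpha<\beta$, and $(Y^*,T^*)$ otherwise. Under the reference law, $X$ and $X'$ are independent, bounded and centred, and $EX^2\,EX'^2=1/(v_1\sigma^2)$. One observation has likelihood ratio $\tilde q\Lambda$, where

$$\Lambda=(1+T^*\tilde e)(1+Y^*\tilde f+v_1T^*Y^*\Delta)=(1+XZ_1)(1+X'Z_2)+v_1XX'\Delta\,(1+T^*\tilde e).$$

A block with $\ell$ observations has likelihood ratio $\mathcal L_\ell=\mathbb E\prod_{i\le\ell}\tilde q(u_i)\Lambda_i$, where $\mathbb E$ averages over the hidden variables. We have $\mathcal L_\ell\ge2^{-\ell}$ for large $n$, and $\mathcal L_2=1+o(1)$.

Given $\iota$, the field $\tilde q$ is independent of $(Z_1,Z_2)$. Both $Z_1$ and $Z_2$ are then centred, $\tilde q$ has mean one, and

$$\begin{aligned}\mathbb E\{\tilde q(u)\tilde q(u')\mid\iota\}&=1+\eta^2\sum_j\iota_j\Gamma_j(u,u'),\\ \mathbb E\{Z_2(u)Z_1(u')\mid\iota\}&=v_1\sum_jg_j(u)\{\Xi_j\Gamma_{j_*}(u,u')-\Gamma_j(u,u')\}.\end{aligned} \tag{27}$$

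Setting $u=u'$ gives $\mathbb E(\tilde qZ_1Z_2)=-v_1\Delta$. Hence $\mathcal L_1=1$ exactly, and blocks with at most one observation carry no information.

Let a dot denote the derivative in $\zeta_\omega$. Then $|\dot g_j|\le C\varsigma$ and $|\dot Z_2|\le\varsigma h^{-s_1}n^{o(1)}$. By (26),

$$\Lambda=1+XZ_1+O(h^{s_2}n^{o(1)}),\qquad\dot\Lambda=X'\dot Z_2(1+XZ_1)+v_1XX'\dot\Delta+O(\varsigma h^{s_1}n^{o(1)}). \tag{28}$$

Since $\mathbb E\{\dot Z_2(u_i)\prod_{i'}\tilde q(u_{i'})\}=0$, it follows that $|\dot{\mathcal L}_\ell|\le C^\ell\varsigma n^{o(1)}$. The expected number of observations in a block is $nh^pn^{o(1)}\to0$. All blocks with $\ell\ge3$ therefore contribute information at most

$$h^{-p}(nh^p)^3\varsigma^2n^{o(1)}=nh^pn^{o(1)}=o(1).$$

*Step 4: the information in pairs.* By (28) and $0<s_1<s_2$, differentiating the first factor in $\mathcal L_2$ gives

$$X_1'\,\mathbb E\Big[\tilde q(u_1)\tilde q(u_2)\big\{v_1X_1\dot\Delta(u_1)+\dot Z_2(u_1)\big(X_1Z_1(u_1)+X_2Z_1(u_2)\big)\big\}\Big]+O(\varsigma n^{-\epsilon_0})$$

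for some $\epsilon_0>0$. Evaluate all covariances $\Gamma$ at $(u_1,u_2)$. By (27), the expression in braces has conditional mean, given $\iota$,

$$v_1\sum_j\dot g_j(u_1)\{\Xi_j(X_1+X_2\Gamma_{j_*})-X_2\Gamma_j\}.$$

Also $\mathbb E\{\tilde q(u_1)\tilde q(u_2)\Xi_j\}=\Gamma_j/2$, and $\Gamma_{j_*}=1$ wherever some $\Gamma_j\ne0$. Put $G_i=\sum_j\dot g_j(u_i)\Gamma_j$. Adding the term from the second factor yields

$$\dot{\mathcal L}_2=\frac{v_1}2(X_1-X_2)(X_1'G_1-X_2'G_2)+O\Big(\varsigma\eta^2\sum_j|\Gamma_j|+\varsigma n^{-\epsilon_0}\Big). \tag{29}$$

The squared remainder, integrated over pairs in a common block and multiplied by $n^2$, is $o(1)$. The main term has mean square $v_1(G_1^2+G_2^2)/(2\sigma^2)$ under the reference law. By (25), the total information is at most

$$\frac{n^2q_0^2}{2}\cdot\frac{v}{\sigma^2}\sum_j\frac{\|\dot g_j\|^2}{(1-2^{-p})2^{jp}}+o(1)=\sum_j\frac{\|\dot g_j\|^2}{d_n2^{jp}}+o(1)\le I\{c(|\omega|/m)\}+o(1).$$

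The last step uses $|\mathcal T'|\le1$, and the bound is uniform in $\omega$ and $\zeta$. Since $t_\omega=\varsigma\,t\{c(|\omega|/m)\}$, (23) and (20) give

$$\mathcal R_n\ge\delta^2\Big\{\int\frac{t^2}{1+I}\,dx^p-o(1)\Big\}\ge\{\kappa(\vartheta)-\epsilon-o(1)\}\delta^2.$$

Letting $\epsilon\to0$ completes the proof of Theorem 2. □

### A.6 Proof of Theorem 3

For $s>s^*$, the prior of A.5 has a fixed density, so its bound applies to $\mathcal R_n^q\le\mathcal R_n$. Now let $s<s^*$. Replacing $n$ by $\sqrt2\,n$ in (11) halves $d_n$. We show that both bounds hold with $d_n$ halved.

For the lower bound, set $\tilde q=1$ and $\Xi_j=0$ in the prior. The density is then fixed, and Steps 2 and 3 of A.5 still apply. The main term of (29) becomes

$$-v_1(X_1'X_2G_1+X_2'X_1G_2).$$

Its mean square is $v_1(G_1^2+G_2^2)/\sigma^2$, twice the previous value, as required.

For the upper bound, let $\hat e$ and $\hat f(u,T)$ be the cell means of $T$, and of $Y$ within each arm, computed from the first batch at level $j_0$. They are bounded. By Hoeffding's inequality and (3)–(5), their $L_2$ errors are $o(1)$ outside an event of probability $O(n^{-2})$. Subtract from the left side of (6) the average over all ordered pairs of training observations, with $u\in\mathcal U$, of

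$$\hat W(u)\psi(u)\{T-\hat e(u)\}\{Y-\hat f(u,T)\}\{2^{jp}1(u\sim_ju')-\Pi_jq(u)\}.$$

The last factor has conditional mean zero given the first observation, so this correction has mean zero exactly. For $\psi=\phi_\omega$ its variance is $O(1/N_j)$ by (14). Lemma 2(a) therefore holds with the correction included in $\xi_{j\omega}$.

The kernel (16) becomes

$$-\mathcal K\hat W\bar\phi_\omega\big[\{T-e(u)\}\varepsilon'+\{T'-e(u')\}\varepsilon\big]$$

plus a remainder with second moment $o(h^{-p})$. Given nearby $u$ and $u'$, the bracket has second moment at most $2e(u)\{1-e(u)\}\sigma^2+o(1)$. This is half the corresponding bound for $(T-T')(\varepsilon-\varepsilon')$. The first term of (14) remains $O(1/n)=o(d_nh^{-p})$. Thus A.4 applies with $d_n$ halved. The proof of Theorem 1 is unchanged for the modified candidates. □
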